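# Sub-Sampled Range Finding from Null Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A sub-sample of $A\in\mathbb R^{m\times n}$ is a small matrix $U^TAV$, with Gaussian $U$ and $V$ drawn afresh at every iteration. This paper asks what can be learned from the *null space* of a sub-sample, and gives an iteration with fixed storage that uses nothing else. Suppose the sub-samples are $s\times\ell$ with $\ell<s\le m/3$, and a large enough multiple of $s$ columns is stored. Outside an event of small probability, the mean square error in each singular direction then falls at a linear rate to a constant multiple of $f$. Here $f$ is the error of the randomized range finder, which sees the whole sample $AV$. No spectral gap or condition number enters. For fixed $s$, suitable parameters and large $m$, upper and lower bounds identify the error as $\min\{1,f/(1-f)\}$ to any prescribed accuracy.

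Running the iteration on both sides gives low rank approximations. For even $s$ with $Cr/\epsilon\le s\le\min(m,n)/3$, a matrix of rank at most $r$ with error at most $(1+\epsilon)\|A-A_r\|_F+\zeta\|A\|_F$ is found with probability $0.9$. This takes $O\big((\frac{m+n}{s}+\epsilon^{-2})\log\frac{m+n}{s\zeta}\big)$ fresh $s\times s$ sub-samples and $O((m+n)s)$ storage. Azzam's truncated non-symmetric update, unweighted and started at zero, needs on the order of $mn/s^2$.

## 1 Introduction

Azzam [3] approximates a matrix by repeatedly correcting an iterate $B_k$ so that it agrees with a new sub-sample

$$U^TAV\in\mathbb R^{s\times \ell},\qquad U\sim\mathcal N(0,1)^{m\times s},\quad V\sim\mathcal N(0,1)^{n\times \ell}.$$

The mean square error contracts by $1-s\ell/(mn)$ per step. Low rank approximations are obtained by truncating after each correction, and are compared experimentally with the randomized range finder [10]. Truncation saves storage, but even a rank one matrix still takes on the order of $mn/(s\ell)$ steps (Proposition 14). The accelerated variants in [3] return to full samples $AV$.

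A tall sub-sample carries information that the correction does not exploit. If $\ell<s$, it has left null vectors $c$, and $z=Uc$ satisfies

$$z^T(AV)=0. \tag{1.1}$$

This is an exact statement about the $m\times\ell$ sample $AV$, which is never formed. *How much of the range finder's accuracy can be recovered from these null vectors alone, in fixed storage?*

If $\operatorname{rank}A\le\ell$, each $z$ is orthogonal to the range of $A$, and it suffices to project these vectors out. For a matrix of full rank the constraints (1.1) conflict, because $V$ changes at every step, and repeated projection drives every vector to zero. The results below show that the accuracy can be recovered anyway.

Let $f_j$ be the mean square distance from the $j$th left singular vector of $A$ to the range of $AV$. Assume $\ell<s\le m/3$, and store $O(s\log(2/\delta))$ columns.

- Outside an event of probability $\delta$, the mean square error in direction $j$ falls to $O(f_j)$ at the rate $1-\frac{s-\ell}{4(m-\ell)}$ (Corollary 8). For $s\ge2\ell$ this is the order of the rate for *sampled* methods.
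- For fixed $s$, suitable parameters and large $m$, the error approaches $\min\{1,f_j/(1-f_j)\}$ (Corollary 11). This is at most twice the range finder's error. In this limit a direction is partly recovered exactly when $f_j<1/2$.
- When $s/m$ is small and more columns are stored, the factor $1+r/(\ell-r-1)$ of Halko, Martinsson and Tropp is approached with the same constant (Corollary 8). This holds already for $s=\ell+1$.

Section 2 develops and analyzes the iteration. Section 3 builds rank $r$ approximations from it.

### 1.1 Work Estimates

As in [3], the cost of a sub-sample is its number of entries, and every iteration draws new independent $U$ and $V$. Arithmetic is exact, and storage is counted in real numbers. Take $m=n$ and the sample size $s\approx\sqrt n$ used in [3], with fixed tolerances and $r\le\epsilon s/C$. The iteration count then drops from order $n$ to order $\sqrt n\log n$, and the entry count from order $n^2$ to order $n^{3/2}\log n$.

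The requirement of fresh sketches matters. If $V$ may be reused on a fixed matrix, then $\lceil m/s\rceil$ sub-samples assemble $AV$, and the methods of [10, 14] apply with no logarithmic factor. No improvement over that route is claimed. It is unavailable when the sketches are supplied by the data source, or when the matrix is redrawn at each access (Remark 9).

### 1.2 Relationship to Algorithms in the Literature

Null vectors of partial observations were used to identify a subspace by Jacobs [11] and by Pimentel-Alarcón, Boston and Nowak [12], who collect these vectors in one matrix. Projecting them out as they arrive is a block Kaczmarz method [8]. Steinerberger [13] showed that Kaczmarz errors align with small singular vectors. The decreasing noise added below is a form of annealed Gibbs sampling [7].

The closest guarantees for fresh sketches come from streaming principal component analysis.

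- De Sa, Olukotun and Ré [5] prove global convergence of a stochastic power iteration. They need an eigengap and a step size that shrinks with the target error.
- Gap-free analyses of Oja's method [1, 4, 9] give additive errors that decay as a power of the iteration count.
- The compressive covariance estimator of [2] also converges at a power rate, and it is an $m\times m$ matrix.
- Zhang and Balzano [16] prove local improvement per step for GROUSE on compressed data of exactly low rank.

These works allow forms of data not treated here, such as a separate sketch for each column. For sub-samples, I know of no earlier fixed storage iteration proved to reach a relative error bound at a global linear rate on every matrix. Recovery thresholds for other subspace trackers appear in [15].

Lemma 3 is the argument of [10], written in the resolvent form studied in [6]. Log-determinant potentials are standard for Oja's method (see [4]). The main new steps are Lemmas 5 and 6.

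### 1.3 Notation

The nonzero singular values of $A$ are $\sigma_1\ge\sigma_2\ge\cdots$, with left singular vectors $x_j$. A best rank $r$ approximation is $A_r$, also written $[A]_r$. The orthogonal projector onto a subspace $X$, or onto the range of a matrix $X$, is $\mathcal P_X$. With $V\sim\mathcal N(0,1)^{n\times\ell}$, set

$$f_j=\mathbf E\|(I-\mathcal P_{AV})x_j\|^2,\qquad a_j=\min\Big\{1,\frac{f_j}{1-f_j}\Big\}\le 2f_j .$$

Throughout Section 2, $1\le\ell<s\le m/3$ and $0<\phi<1$, and

$$p=s-\ell,\qquad N=m-\ell,\qquad \tau=\frac pN\le\frac13,\qquad \eta=\frac{3s}{m}\le1,\qquad q=1-\phi\tau .$$

Constants have not been optimized.

## 2 Range Approximation

### 2.1 Sub-Sampled Null Space Update (SSN)

Let $Z_k$ hold $p$ orthonormal null vectors (1.1) from the $k$th sub-sample. The iterate $Y_k\in\mathbb R^{m\times d}$ is updated by the minimum change rule

$$Y_{k+1}=\arg\min_Y\Big\{\tfrac12\|Y-Y_k\|_F^2\ \Big|\ Z_k^TY=q^{k/2}\,\Xi_k\Big\},\qquad \Xi_k\sim\mathcal N(0,1)^{p\times d}.$$

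The components along $Z_k$ are replaced by noise of decreasing size. Directions that the null vectors rarely touch stay large, while the others follow the noise down. Boxed values count entries of sub-samples.

**Algorithm 1** SSN: Sub-Sampled Null Space Iteration

**Require:** $s,\ell,d\in\mathbb N$, $\phi\in(0,1)$, $Y_0\sim\mathcal N(0,1)^{m\times d}$.

1. **for** $k=0,1,\dots,k_1-1$
2. &emsp;Draw $U_k\sim\mathcal N(0,1)^{m\times s}$, $V_k\sim\mathcal N(0,1)^{n\times\ell}$ and $\Xi_k\sim\mathcal N(0,1)^{p\times d}$
3. &emsp;Evaluate $U_k^TAV_k$ and its left null space $\mathcal K_k$ ........ $\boxed{s\ell}$
4. &emsp;Let $Z_k$ be an orthonormal basis of $U_k\mathcal K_k$. If this space has dimension above $p$, use a uniformly random $p$-dimensional subspace of it.
5. &emsp;Update $Y_{k+1}=Y_k+Z_k(q^{k/2}\Xi_k-Z_k^TY_k)$
6. **return** $Y_{k_1}$ ........ $\boxed{\boxed{k_1s\ell}}$

**Remark 1.** The update never uses $V_k$, and it needs no estimate of a norm or singular value of $A$. For $d\ge s$, a step takes $O(msd)$ operations beyond the sub-sample.

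### 2.2 Convergence Analysis

Write $P_k=Z_kZ_k^T$ and $\Pi_k=I-P_k$. The $P_k$ are independent and identically distributed. The error in direction $j$ is

$$S_{j,k}=\|(I-\mathcal P_{Y_k})x_j\|^2 .$$

Given the null vectors, $Y_k$ is a Gaussian sample with a random covariance. The analysis shows that this covariance has only $O(s)$ large directions, so that $d$ columns capture them. It then shows that these directions nearly contain each $x_j$ with small $f_j$.

#### 2.2.1 Mathematical Preliminaries

**Lemma 2** (Null Space Projectors). *Let $P=P_k$ and $\Pi=\Pi_k$. There is a matrix $0\preceq F\preceq I$ with $Fx_j=f_jx_j$ such that $G=I-F$ has trace $\ell$ and, for every $y$,*

$$\mathbf E[P]=\tau F,\qquad \mathbf E[PGP]\preceq\tau\eta F,\qquad \mathbf E\|Py\|^4\le3\tau^2\|y\|^4. \tag{2.1}$$

*Moreover, for every $L\succeq0$,*

$$\mathbf E\det(I+\Pi L\Pi)\le(1-\tau)^{-\ell}\det\big(I+(1-\tau)L\big). \tag{2.2}$$

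*Proof.* The space $U\mathcal K$ equals $\operatorname{range}(U)\cap\operatorname{range}(AV)^\perp$. If $\operatorname{rank}A\ge\ell$, let $\mathcal H=\operatorname{range}(AV)^\perp$. Otherwise let $\mathcal H$ be a uniformly random $N$-dimensional subspace of $\operatorname{range}(A)^\perp$. By rotational invariance, $P$ has the law of the projector onto a uniformly random $p$-dimensional subspace of the $N$-dimensional space $\mathcal H$.

Set $F=\mathbf E[\mathcal P_{\mathcal H}]$. Then $\mathbf E[P]=\tau F$ and $\operatorname{Tr}G=\ell$. The law of $\mathcal H$ is invariant under the reflection $I-2x_jx_j^T$. Hence $x_j$ is an eigenvector of $F$, with eigenvalue $x_j^TFx_j=f_j$.

Condition on $\mathcal H$ and take a unit vector $y\in\mathcal H$. Then $Py=\alpha y+\sqrt{\alpha(1-\alpha)}\,u$, where $\alpha\sim\mathrm{Beta}(\frac p2,\frac{N-p}2)$ and $u$ is an independent uniform unit vector in $\mathcal H\cap y^\perp$. Thus $\mathbf E\|Py\|^4=\mathbf E\alpha^2=\tau\frac{p+2}{N+2}\le3\tau^2$, and

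$$\mathbf E[y^TPGPy]\le\tau\frac{p+2}{N+2}+\tau\frac{N-p}{N+2}\cdot\frac{\ell}{N-1}\le\tau\frac{s+2}{N+2}\le\tau\eta .$$

Since $P=P\,\mathcal P_{\mathcal H}$, averaging over $\mathcal H$ gives (2.1).

For (2.2), let $H=L(I+L)^{-1}$. Jacobi's identity for complementary minors gives

$$\det(I+\Pi L\Pi)=\det(I+L)\,\det\big(Z^T(I-H)Z\big).$$

Let $h_1,\dots,h_N$ be the eigenvalues of the compression of $H$ to $\mathcal H$. By the Cauchy–Binet formula and symmetry, the mean of the last determinant given $\mathcal H$ is the average of $\prod_{i\in\mathcal I}(1-h_i)$ over all $p$-subsets $\mathcal I$.

This average is the probability that a uniform $p$-subset misses a random set $\mathcal R$ that contains each $i$ independently with probability $h_i$. It is therefore at most $\mathbf E(1-\tau)^{|\mathcal R|}=\prod_i(1-\tau h_i)$. By interlacing, this product is at most $(1-\tau)^{-\ell}\det(I-\tau H)$. Finally, $(I+L)(I-\tau H)=I+(1-\tau)L$. □

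**Lemma 3** (Gaussian Ranges). *Let $Y$ have $d$ independent centered Gaussian columns with covariance $\sum_i\gamma_iu_iu_i^T$, where the $u_i$ form an orthonormal basis. Then $\mathbf E[I-\mathcal P_Y]$ is diagonal in this basis. If $j\in\mathcal I$, $|\mathcal I|\le d-2$ and $\gamma_j>0$, then*

$$\mathbf E\|(I-\mathcal P_Y)u_j\|^2\le\frac{\mu}{\mu+\gamma_j},\qquad \mu=\frac{\sum_{i\notin\mathcal I}\gamma_i}{d-|\mathcal I|-1}.$$

*Proof.* Diagonality follows from reflection symmetry. Write $Y=\sum_i\sqrt{\gamma_i}\,u_i\omega_i^T$ with independent standard Gaussian $\omega_i\in\mathbb R^d$. Let $c$ be the shortest vector with $\omega_j^Tc=1$ and $\omega_i^Tc=0$ for the other $i\in\mathcal I$. The mean of an inverse Wishart matrix gives $\mathbf E\|c\|^2=1/(d-|\mathcal I|-1)$. Hence $\mathbf E\|u_j-tYc\|^2=(1-t\sqrt{\gamma_j})^2+t^2\mu$. Minimize over $t$. □

Applied to $AV$ with $\mathcal I=\{1,\dots,r\}$, the lemma gives

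$$\sigma_j^2\,a_j\le\frac{\|A-A_r\|_F^2}{\ell-r-1}\qquad(j\le r\le\ell-2). \tag{2.3}$$

For $L\succeq0$ with eigenvalues $\gamma_1\ge\gamma_2\ge\cdots$ and an integer $t\ge0$, define

$$D_t(L)=\sum_{i>t}\frac{\gamma_i}{1+\gamma_i},\qquad \Phi_t(L)=\sum_{i>t}\log(1+\gamma_i).$$

The quantity $D_0$ is the effective dimension. Define also $L_0=0$ and

$$L_{k+1}=q^{-1}\big(\Pi_kL_k\Pi_k+\phi\tau\eta I\big).$$

Unrolling the recursion, with the empty product equal to $I$, gives

$$L_k=\phi\tau\eta\sum_{i=0}^{k-1}q^{-(k-i)}M_iM_i^T,\qquad M_i=\Pi_{k-1}\cdots\Pi_{i+1}. \tag{2.4}$$

**Lemma 4** (Covariance of the Iterates). *Given $Z_0,\dots,Z_{k-1}$, the columns of $Y_k$ are independent centered Gaussians with covariance $q^k(I+L_k/\eta)$. If $d\ge2D_0(L_k)+3s+2$, then*

$$\mathbf E[I-\mathcal P_{Y_k}\mid Z_0,\dots,Z_{k-1}]\preceq(I+L_k)^{-1}.$$

*Proof.* The covariance obeys $C_{k+1}=\Pi_kC_k\Pi_k+q^kP_k$ with $C_0=I$. The first claim follows by induction.

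Rescale the covariance to $\eta I+L_k$. Let $t$ be the number of eigenvalues $\gamma_i$ of $L_k$ above 1, so that $t+\sum_{\gamma_i\le1}\gamma_i\le2D_0(L_k)$. For each $j$, apply Lemma 3 with $\mathcal I=\{1,\dots,t\}\cup\{j\}$. Since $m\eta=3s$,

$$\mu\le\frac{3s+2D_0(L_k)-t}{d-t-2}\le1 .$$

The $j$th diagonal entry is therefore at most $1/(1+\gamma_j)$. □

The largest eigenvalues of $L_k$ may grow exponentially. The next lemma bounds how many can be large, uniformly in $k$ and $A$.

**Lemma 5** (Effective Dimension). *Let $D_*=6s/(1-\phi)$. For all $k$ and all integers $i\ge1$,*

$$\Pr\big[D_0(L_k)>(9i+8)D_*\big]\le6\cdot2^{-i}.$$

*Proof.* Fix $t$, and let $L$ be $L_k$ with its $t$ largest eigenvalues set to zero. The removed part has rank at most $t$, so Weyl's inequality gives

$$\Phi_t(L_{k+1})\le\log\det(I+\Pi_kL\Pi_k/q)+m\phi\tau\eta/q .$$

The last term is at most $\frac92s\tau$. Put $\tau'=(1-\phi)\tau$, and note that $(1-\tau)/q\le1-\tau'$ and $(1-\tau)^{-1}\le e^{3\tau/2}$. Also $\det(I+(1-\tau')L)\le\exp(\Phi_t(L_k)-\tau'D_t(L_k))$. Thus (2.2) gives

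$$\mathbf E\big[e^{\Phi_t(L_{k+1})}\mid L_k\big]\le\exp\big(\Phi_t(L_k)+\tau'(D_*-D_t(L_k))\big).$$

Let $\Gamma_t=e^{\Phi_t/D_*}$, $\Theta=2^ie^8$ and $\psi_t=\Gamma_t/(\Theta+\Gamma_t)$. Apply Jensen's inequality to the power $1/D_*$, and use $\log z\le z-1$. With $\psi_t$ and $D_t$ evaluated at $L_k$,

$$\mathbf E\Big[\log\frac{\Theta+\Gamma_t(L_{k+1})}{\Theta+\Gamma_t(L_k)}\,\Big|\,L_k\Big]\le\psi_t\big(e^{\tau'(1-D_t/D_*)}-1\big)\le(e^{\tau'}-1)\,\psi_t\big(1-2\cdot\mathbf 1\{D_t\ge4D_*\}\big).$$

The second inequality uses $1-e^{-3\tau'}\ge e^{\tau'}-1$ for $\tau'\le1/3$. Take expectations and sum over $k<K$. The left side telescopes to a nonnegative number, because $\Gamma_t\ge1=\Gamma_t(L_0)$. Hence

$$\sum_{k<K}\mathbf E\big[\psi_t\,\mathbf 1\{D_t\ge4D_*\}\big]\le\frac12\sum_{k<K}\mathbf E[\psi_t]. \tag{2.5}$$

Let $u=\lceil8D_*\rceil$. If $D_t<4D_*$, every eigenvalue with index above $t+u$ is below 1, and so $\Phi_{t+u}\le2D_t<8D_*$. Since always $\psi_{t+u}\le\psi_t$, it follows that

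$$\psi_{t+u}\le\psi_t\,\mathbf 1\{D_t\ge4D_*\}+2^{-i}. \tag{2.6}$$

Dropping the first term of the sum (2.4) for $L_{k+1}$ leaves a matrix with the law of $L_k$. The function $\psi_t$ is monotone in the semidefinite order, so $\mathbf E[\psi_t(L_k)]$ increases with $k$ to a limit $\bar\psi_t\le1$. Averaging (2.6) over $k$ and using (2.5) gives $\bar\psi_{t+u}\le\frac12\bar\psi_t+2^{-i}$. Therefore $\mathbf E[\psi_{iu}(L_k)]\le\bar\psi_{iu}\le3\cdot2^{-i}$ for every $k$.

By Markov's inequality, $\psi_{iu}(L_k)<1/2$ outside an event of probability at most $6\cdot2^{-i}$. In that case

$$D_0\le iu+\Phi_{iu}\le i(8D_*+1)+(8+i\log2)D_*\le(9i+8)D_*,$$

since $D_*\ge12$. □

**Lemma 6** (Reachable Directions). *Let $x$ be a unit vector with $Fx=fx$, and suppose $g=\phi-2f>0$. Then for $k\ge1$,*

$$\mathbf E\big[x^T(I+L_k)^{-1}x\big]\le\Big(1+\frac{4\eta^{g/6}}{\phi g}\Big)\frac f{1-f}+\frac{(1-g\tau)^k}{\phi\tau\eta}.$$

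*Proof.* For any vectors $w_i$, let $y_0=0$ and $y_{i+1}=\Pi_iy_i+w_i$, so that $y_k=\sum_iM_iw_i$. The identity $x^T(I+XX^T)^{-1}x=\min_c(\|x-Xc\|^2+\|c\|^2)$ and (2.4) give

$$x^T(I+L_k)^{-1}x\le\|x-y_k\|^2+\frac1{\phi\tau\eta}\sum_{i<k}q^{k-i}\|w_i\|^2. \tag{2.7}$$

This holds for every realization, so the $w_i$ may depend on the projectors. They are controls that steer $y_k$ to $x$, and they exist only in the analysis.

*Choice of controls.* Let $\lambda=1-\tau f$, $\bar v=f/(1-2f)$ and $\epsilon_0=2\sqrt\eta/g$. Let $J=\lfloor\log(1/\eta)/(6\tau)\rfloor$ if $\epsilon_0\le1$, and $J=0$ otherwise. Take $w_0=\lambda^{-(k-1)}x$. For $i\ge1$, write $y_i=\lambda^{-(k-i)}(x-e_i)$ and take

$$w_i=\chi_i\lambda^{-(k-i)}\tau Ge_i,\qquad \chi_i=\mathbf 1\{i<k-J\}.$$

Then $e_1=0$ and

$$\lambda e_{i+1}=(I-\tau F-\chi_i\tau G)e_i+\xi_i,\qquad \xi_i=(P_i-\tau F)(x-e_i).$$

When $\chi_i=1$, the matrix acting on $e_i$ is $(1-\tau)I$, whatever the spectrum of $A$. This is why no gap is needed.

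The term $\xi_i$ has mean zero given the past, so $\mathbf E[e_i]=0$. Put $v_i=\mathbf E\|e_i\|^2$ and $b_i=\mathbf E[e_i^TGe_i]$. By (2.1),

$$\mathbf E\|\xi_i\|^2\le\tau f+\mathbf E[e_i^T(\tau F-\tau^2F^2)e_i],\qquad \mathbf E[\xi_i^TG\xi_i]\le\tau\eta(f+v_i).$$

*Steps with $\chi_i=1$.* Since $\tau F-\tau^2F^2\preceq\tau(1-\tau)I$,

$$\lambda^2v_{i+1}\le(1-\tau)v_i+\tau f,\qquad \lambda^2b_{i+1}\le(1-\tau)^2b_i+\tau\eta(f+v_i).$$

Note that $\lambda^2\ge1-2\tau f$. The bound $v_i\le\bar v$ is preserved, because $(1-\tau)\bar v+\tau f=(1-2\tau f)\bar v$. The bound $b_i\le2\eta\bar v$ is also preserved, because $f+\bar v=2(1-f)\bar v$ and $(1-\tau)^2+\tau(1-f)\le1-2\tau f$.

*Steps with $\chi_i=0$.* There are at most $J$ of these, and they occur only if $\epsilon_0\le1$. Now

$$\lambda^2v_{i+1}\le(1-\tau)v_i+\tau b_i+\tau f,\qquad \lambda^2b_{i+1}\le b_i+\tau\eta(f+v_i).$$

By induction, after $h\le J$ such steps,

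$$b\le2\eta\bar v\,e^{3\tau h}\quad\text{and}\quad v\le(1+\epsilon_0)\bar v .$$

The first bound propagates because $f+v\le3\bar v$ and $\lambda^{-2}(1+\frac32\tau)\le e^{3\tau}$. It implies $b\le2\sqrt\eta\,\bar v\le\epsilon_0f$, which propagates the second.

*Total cost.* Let $\beta=1-g\tau$, so that $q/\lambda^2\le\beta$. Since $\|Ge_i\|^2\le e_i^TGe_i$, the second term of (2.7) has mean at most

$$\frac1{\phi\tau\eta}\Big(\beta^k+2\eta\bar v\tau^2\sum_{h>J}\beta^h\Big)=\frac{\beta^k}{\phi\tau\eta}+\frac{2\bar v\beta^{J+1}}{\phi g}.$$

If $\epsilon_0\le1$, then $\beta^{J+1}\le\eta^{g/6}$ and $\epsilon_0\le2\eta^{g/6}/(\phi g)$. If $\epsilon_0>1$, then $v_k\le\bar v$ and $\eta^{g/6}>(g/2)^{g/3}>1/2$. In both cases the right side of (2.7) has mean at most

$$T=\Big(1+\frac{4\eta^{g/6}}{\phi g}\Big)\bar v+\frac{\beta^k}{\phi\tau\eta}.$$

Finally, multiply all the controls by $c=1/(1+T)$. Since $\mathbf E[y_k]=x$, the mean becomes at most $(1-c)^2+c^2T=T/(1+T)\le T/(1+\bar v)$. The result follows from $\bar v/(1+\bar v)=f/(1-f)$. □

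#### 2.2.2 Convergence Theorems

**Theorem 7** (Convergence of SSN). *Let $A\in\mathbb R^{m\times n}$, $1\le\ell<s\le m/3$ and $\phi,\delta\in(0,1)$, and suppose*

$$d\ge\frac{108\,s}{1-\phi}\log_2\frac{24}\delta .$$

*For each $k\ge1$ there is an event $\mathcal E_k$, of probability at least $1-\delta$, such that every $j$ with $g_j=\phi-2f_j>0$ satisfies*

$$\mathbf E[\mathbf 1_{\mathcal E_k}S_{j,k}]\le\Big(1+\frac{4\eta^{g_j/6}}{\phi g_j}\Big)\frac{f_j}{1-f_j}+\frac{(1-g_j\tau)^k}{\phi\tau\eta}.$$

*Proof.* Let $i=\lceil\log_2(6/\delta)\rceil$ and $\mathcal E_k=\{D_0(L_k)\le(9i+8)D_*\}$. Lemma 5 bounds its probability. On this event,

$$2D_0(L_k)+3s+2\le\frac{(108i+100)s}{1-\phi}\le d .$$

The event depends only on the null vectors. Apply Lemma 4 and then Lemma 6. □

**Corollary 8** (Range Finder Accuracy). *Under the assumptions of Theorem 7, consider either of the following cases.*

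*(a) $\phi=1/2$. Set $c=33$ and $\gamma=1/4$.*

*(b) $\phi=1-\epsilon$ with $0<\epsilon\le1/8$, and $3s/m\le\epsilon^{12/\epsilon}$. Set $c=1+8\epsilon$ and $\gamma=\epsilon$.*

*Let $\rho_k=2(1-\gamma\tau)^k/(\tau\eta)$. Then $\mathbf E[\mathbf 1_{\mathcal E_k}S_{j,k}]\le c\,a_j+\rho_k$ for every $j$. For every $r\le\ell-2$,*

$$\mathbf E\big[\mathbf 1_{\mathcal E_k}\|(I-\mathcal P_{Y_k})A_r\|_F^2\big]\le\frac{c\,r}{\ell-r-1}\|A-A_r\|_F^2+\rho_k\|A\|_F^2, \tag{2.8}$$

$$\mathbf E\big[\mathbf 1_{\mathcal E_k}\|(I-\mathcal P_{Y_k})A\|_F^2\big]\le\Big(1+\frac{c\,r}{\ell-r-1}\Big)\|A-A_r\|_F^2+\rho_k\|A\|_F^2. \tag{2.9}$$

*Proof.* If $g_j\ge\gamma$, the first claim follows from Theorem 7. Otherwise $f_j>1/8$ in case (a) and $f_j>1/2-\epsilon$ in case (b), so $c\,a_j\ge1\ge S_{j,k}$. Multiply by $\sigma_j^2$, sum over $j\le r$ and use (2.3) to get (2.8). The remaining directions contribute at most $\|A-A_r\|_F^2$, which gives (2.9). □

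With $c=1$ and $\rho_k=0$, the right side of (2.9) is the bound obtained for $\mathcal P_{AV}$ in the proof of [10, Theorem 10.5]. The range finder reads $m\ell$ entries at once and stores $\ell$ columns. Algorithm 1 reads as few as $(\ell+1)\ell$ entries at a time, and stores $d$ columns.

**Remark 9.** Theorem 7, and Theorem 10 below, use $A$ only through the random subspace $\mathcal H$ of Lemma 2. They remain true if each sub-sample is taken from a new independent draw of a random matrix, such as a stochastic Hessian. The pairs $(x_j,f_j)$ are then the eigenpairs of $F=\mathbf E[\mathcal P_{\mathcal H}]$.

#### 2.2.3 Lower Bounds for the Error and the Rate

**Theorem 10** (Error Floor). *Let $1\le\ell<s\le m/3$, $\phi\in(0,1)$ and $m\ge2d+6$. For all $A$, $j$ and $k$,*

$$\mathbf E[S_{j,k}]\ge a_j-40\,d\sqrt\tau .$$

*Proof.* Drop the indices, and mark the next iterate by $+$. Let $Y=QR$ be a thin QR factorization. Set

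$$W=q^{k/2}\Xi R^{-1},\qquad X=W-Z^TQ,\qquad \tilde Q=Q+ZX=Y_+R^{-1}.$$

Let $y=QQ^Tx$ and $e=x-y$, so that $S=\|e\|^2=x^Te$. The vector

$$e'=x-\tilde QQ^Tx=e-ZXQ^Tx=e+Py-ZWQ^Tx$$

satisfies $S_+=\|e'\|^2-\|\mathcal P_{\tilde Q}e'\|^2$.

The subtracted term is of second order. Let $\theta=\|W\|_F^2+\|Z^TQ\|_F^2+\|Z^Te\|^2$. Direct calculation gives

$$\tilde Q^Te'=X^TZ^Te-W^TXQ^Tx,\qquad \tilde Q^T\tilde Q=I-Q^TPQ+W^TW.$$

Hence $\|\tilde Q^Te'\|\le2\theta$. If $\theta\le1/2$, then $\tilde Q^T\tilde Q\succeq I/2$ and $\|\mathcal P_{\tilde Q}e'\|^2\le8\theta^2$. Otherwise $\|\mathcal P_{\tilde Q}e'\|^2\le\|e'\|^2\le2+4\theta\le16\theta^2$.

By (2.1), the sum $\|Z^TQ\|_F^2+\|Z^Te\|^2$ has $L^2$ norm at most $\sqrt3\,\tau(d+1)$. By Lemma 4, $Y^TY\succeq q^k\Omega^T\Omega$ for some $\Omega\sim\mathcal N(0,1)^{m\times d}$. The diagonal entries of $(\Omega^T\Omega)^{-1}$ are reciprocals of $\chi^2_{m-d+1}$ variables. So $\|W\|_F^2$ has $L^2$ norm at most $\sqrt3\,pd/(m-d-3)\le2\sqrt3\,\tau d$. Together these give $\mathbf E\theta^2\le48\tau^2d^2$.

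For the main term, $W$ has mean zero given $Y$ and $Z$. Also $e^TFe\le fS^2+(S-S^2)$, by splitting $e$ along $x$ and $x^\perp$. Hence

$$\mathbf E[\|e'\|^2\mid Y]\ge S+\tau(f-e^TFe)\ge h(S),\qquad h(S)=S+\tau(1-S)\big(f-(1-f)S\big).$$

The function $h$ is convex and increasing on $[0,1]$, so

$$\mathbf E[S_+]\ge h(\mathbf E[S])-768\,\tau^2d^2 .$$

Let $z=40d\sqrt\tau$, and assume $z\le a_j$, since otherwise there is nothing to prove. At $S=a_j-z$ one has $1-S\ge z$ and $f-(1-f)S\ge z/2$. Thus $h(a_j-z)\ge a_j-z+800\tau^2d^2$, and the bound $\mathbf E[S]\ge a_j-z$ is preserved. It holds at $k=0$, where $\mathbf E[S]=1-d/m$. □

**Corollary 11** (Exact Error in High Dimension). *Fix $\ell<s$ and $\epsilon'\in(0,1)$. There are $\phi$, $d$, $m_0$ and $C$, depending only on $s$ and $\epsilon'$, such that*

$$\Big|\,\mathbf E[S_{j,k}]-\min\Big\{1,\frac{f_j}{1-f_j}\Big\}\Big|\le\epsilon'$$

*for all $m\ge m_0$, all $A\in\mathbb R^{m\times n}$, all $j$ and all $k\ge C\tau^{-1}\log m$.*

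*Proof.* For the upper bound, use Corollary 8(b) with $\epsilon=\delta=\epsilon'/10$, together with $S_{j,k}\le1$ and $\rho_k\le2m^2e^{-\epsilon\tau k}$. This fixes $\phi$ and $d$. The lower bound follows from Theorem 10, since $d\sqrt\tau\to0$ as $m\to\infty$. □

The next bound applies to any method that keeps a small subspace and takes its new directions from the current sketch.

**Proposition 12** (Best Possible Rate). *Let $\mathcal Y_k\subset\mathbb R^m$ be random subspaces of dimension at most $d<m-s-2$, with $\mathcal Y_{k+1}\subseteq\mathcal Y_k+\operatorname{range}(U_k)$. Suppose $U_k\sim\mathcal N(0,1)^{m\times s}$ is independent of $\mathcal Y_0,\dots,\mathcal Y_k$. For fixed $x$ and $k$, with probability at least $1-\delta$,*

$$\operatorname{dist}(x,\mathcal Y_k)^2\ge\delta\Big(1-\frac s{m-d-2}\Big)^k\operatorname{dist}(x,\mathcal Y_0)^2 .$$

*Proof.* Condition on $\mathcal Y_0$ and assume $x\notin\mathcal Y_0$. Let $m'=m-\dim\mathcal Y_k\ge m-d$. Adding $\operatorname{range}(U_k)$ to $\mathcal Y_k$ multiplies the squared distance by a $\mathrm{Beta}(\frac{m'-s}2,\frac s2)$ variable. Its reciprocal has mean $(1-\frac s{m'-2})^{-1}$. Passing to a subspace cannot reduce the distance. Apply Markov's inequality to $\operatorname{dist}(x,\mathcal Y_0)^2/\operatorname{dist}(x,\mathcal Y_k)^2$. □

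If $\operatorname{rank}A\le\ell$, then every $f_j=0$, and Theorem 7 gives the rate $1-\phi\frac{s-\ell}{m-\ell}$. Its exponent is asymptotically optimal in this class as $\ell/s\to0$, $d/m\to0$ and $\phi\to1$.

## 3 Low Rank Approximation

### 3.1 Two-Sided Update (SSNLR)

Running Algorithm 1 on $A$ and on $A^T$ gives a basis for each side. The small core matrix between them is then fitted by damped corrections of the sub-sampled residual. This last stage is ordinary stochastic gradient descent.

**Algorithm 2** SSNLR: Null Space Low Rank Approximation

**Require:** rank $r$, even $s$, width $d$, step size $\omega$, iteration counts $k_1,k_2$.

1. Run $k_1$ steps of Algorithm 1 on $A$ and on $A^T$, with $\ell=s/2$ and $\phi=1/2$ ........ $\boxed{k_1s^2}$
2. Let $Q_1,Q_2$ be orthonormal bases for the ranges of the two outputs, and set $K_0=0$
3. **for** $k=0,1,\dots,k_2-1$
4. &emsp;Draw $U\sim\mathcal N(0,1)^{m\times s}$ and $V\sim\mathcal N(0,1)^{n\times s}$
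5. &emsp;Form $\Lambda=U^TAV-U^TQ_1K_kQ_2^TV$ ........ $\boxed{s^2}$
6. &emsp;Update $K_{k+1}=K_k+\omega s^{-2}Q_1^TU\Lambda V^TQ_2$
7. **return** $B=Q_1[K_{k_2}]_rQ_2^T$ in factored form ........ $\boxed{\boxed{(k_1+k_2)s^2}}$

### 3.2 Convergence Analysis

**Theorem 13** (Convergence of SSNLR). *There is an absolute constant $C$ with the following property. Let $r\ge1$ and $\epsilon,\zeta\in(0,1)$, and let $s$ be even with $Cr/\epsilon\le s\le\min(m,n)/3$. The parameters of Algorithm 2 can be chosen independently of $A\in\mathbb R^{m\times n}$, with*

$$d=O(s),\qquad k_1=O\Big(\frac{m+n}s\log\frac{m+n}{s\zeta}\Big),\qquad k_2=O\Big(\frac1{\epsilon^2}\log\frac2\zeta\Big),$$

*so that with probability at least $0.9$,*

$$\|A-B\|_F\le(1+\epsilon)\|A-A_r\|_F+\zeta\|A\|_F .$$

*Proof.* Normalize $\|A\|_F=1$. Write $t=\|A-A_r\|_F$ and $N_i=I-Q_iQ_i^T$. Apply (2.8) in case (a) to $A$ and to $A^T$ with $\delta=1/50$, followed by Markov's inequality at level $1/50$. For suitable $C$ and $k_1$, with probability at least $0.92$,

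$$\Sigma:=\|N_1A_r\|_F^2+\|A_rN_2\|_F^2\le\frac\epsilon4t^2+\frac{\zeta^2}{32}.$$

Condition on bases with this property.

*The best core.* Let $X=A_r-\mathcal P_{Q_1}A_r\mathcal P_{Q_2}=N_1A_r+\mathcal P_{Q_1}A_rN_2$, so that $\|X\|_F^2\le\Sigma$. The matrix $A-A_r$ is orthogonal to both $N_1A_r$ and $A_rN_2$. With right singular vectors $y_j$, this gives

$$2|\langle A-A_r,X\rangle_F|=2|\langle A-A_r,N_1A_rN_2\rangle_F|\le2\sum_{j\le r}\sigma_j^2\|N_1x_j\|\,\|N_2y_j\|\le\Sigma .$$

Let $K_*=Q_1^TAQ_2$ and $R_*=A-Q_1K_*Q_2^T$. For every $K$,

$$\|A-Q_1KQ_2^T\|_F^2=\|R_*\|_F^2+\|K_*-K\|_F^2. \tag{3.1}$$

So $[K_*]_r$ is the best core of rank at most $r$. Comparing it with $Q_1^TA_rQ_2$ gives

$$t_*:=\|A-Q_1[K_*]_rQ_2^T\|_F\le\sqrt{t^2+2\Sigma}\le(1+\epsilon/4)t+\zeta/4 .$$

*The computed core.* Let $\Delta_k=K_*-K_k$. The increment in line 6 has conditional mean $\omega\Delta_k$. Also

$$\mathbf E[UU^T\mathcal P_{Q_1}UU^T]=s(s+1)\mathcal P_{Q_1}+s\operatorname{Tr}[\mathcal P_{Q_1}]\,I\preceq s(s+1+d)I,$$

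and likewise for $V$. By (3.1), the increment has conditional mean square norm at most $\kappa\omega^2(\|\Delta_k\|_F^2+t_*^2)$, where $\kappa=(1+\frac{d+1}s)^2=O(1)$. Choose $\omega=\epsilon^2/(3200\kappa)$. Then $\mathbf E\|\Delta_{k+1}\|_F^2\le(1-\omega)\mathbf E\|\Delta_k\|_F^2+\kappa\omega^2t_*^2$, and so

$$\mathbf E\|\Delta_k\|_F^2\le(1-\omega)^k+\epsilon^2t_*^2/3200 .$$

Choose $k_2$ so that $(1-\omega)^{k_2}\le\zeta^2/3200$. With probability at least $0.98$, one has $2\|\Delta_{k_2}\|_F\le(\epsilon t_*+\zeta)/4$.

*Truncation.* The triangle inequality and the optimality of $[K_{k_2}]_r$ give

$$\|K_*-[K_{k_2}]_r\|_F\le\|K_*-[K_*]_r\|_F+2\|\Delta_{k_2}\|_F,$$

as in [14]. By (3.1), $\|A-B\|_F\le t_*+2\|\Delta_{k_2}\|_F\le(1+\epsilon)t+\zeta$. □

### 3.3 Comparison with Truncated Updates

With identity weights, the non-symmetric low rank method of [3, Algorithms 1 and 10] is

$$B_{k+1}=\operatorname{Compress}\big[B_k+\mathcal P_{U_k}(A-B_k)\mathcal P_{V_k}\big].$$

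**Proposition 14** (Cost of Truncated Updates). *Suppose $B_0=0$, the sub-samples are $s\times\ell$, and Compress never increases the Frobenius norm. Then for every $A$,*

$$\mathbf E\|A-B_k\|_F\ge\Big(1-\sqrt{ks\ell/(mn)}\Big)\|A\|_F .$$

*Proof.* The matrices $B_k-\mathcal P_{U_k}B_k\mathcal P_{V_k}$ and $\mathcal P_{U_k}A\mathcal P_{V_k}$ are orthogonal. The first has norm at most $\|B_k\|_F$, and the second has mean square norm $\frac{s\ell}{mn}\|A\|_F^2$. Hence $\mathbf E\|B_k\|_F^2\le\frac{ks\ell}{mn}\|A\|_F^2$. Apply the triangle inequality and Jensen's inequality. □

Truncating the SVD by a tolerance, a maximum rank or a fixed rank satisfies the hypothesis. With $s\times s$ sub-samples, each of these rules needs at least $mn/(4s^2)$ iterations to halve the expected error.

## 4 Conclusions and Future Work

### 4.1 Conclusions

The null spaces of fresh tall sub-samples are enough to reach the accuracy of the randomized range finder, up to a constant factor and outside an event of small probability. The iteration stores a fixed multiple of $s$ columns and needs no assumption on the spectrum. In high dimension, with suitable parameters, the price of never forming $AV$ is that each error $f_j$ becomes $\min\{1,f_j/(1-f_j)\}$. For fixed tolerances and $r\le\epsilon s/C$, the number of sub-samples needed for a low rank approximation falls from order $mn/s^2$ to order $(m+n)/s$, up to a logarithm.

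### 4.2 Future Work

The proof of Theorem 7 relies on the injected noise, which supplies the controls in Lemma 6. It is open whether plain projection has the same guarantee for all $k$. The constant in the number of stored columns is large, and no numerical experiments are reported here. The width needed in practice and the effect of rounding on $Y_k$ remain to be studied. Finally, Theorem 13 requires sub-samples wider than the target rank, and it leaves the case $s\le r$ untreated.

## References

[1] Z. Allen-Zhu and Y. Li. First efficient convergence for streaming k-PCA: a global, gap-free, and near-optimal rate. In *FOCS*, 2017.

[2] M. Azizyan, A. Krishnamurthy, and A. Singh. Extreme compressive sampling for covariance estimation. arXiv:1506.00898, 2015.

[3] J. Azzam. *Sub-Sampled Matrix Approximations*. PhD dissertation, Michigan Technological University, 2020.

[4] G. Buzaglo, D. Garber, E. Hazan, and O. Shamir. Nearly optimal online PCA with linear memory. arXiv:2612.21107, 2026.

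[5] C. De Sa, K. Olukotun, and C. Ré. Global convergence of stochastic gradient descent for some non-convex matrix problems. In *ICML*, 2015.

[6] M. Dereziński, F. Liang, Z. Liao, and M. W. Mahoney. Precise expressions for random projections: low-rank approximation and randomized Newton. In *NeurIPS*, 2020.

[7] S. Geman and D. Geman. Stochastic relaxation, Gibbs distributions, and the Bayesian restoration of images. *IEEE Trans. Pattern Anal. Mach. Intell.*, 6(6), 1984.

[8] R. M. Gower and P. Richtárik. Randomized iterative methods for linear systems. *SIAM J. Matrix Anal. Appl.*, 36(4), 2015.

[9] A. Gu, S. Kumar, K. Tian, and C. Yang. Gap-free streaming PCA beyond rank-one updates: near-optimal rates and applications to differential privacy. arXiv:2609.26508, 2026.

[10] N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review*, 53(2), 2011.

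[11] D. W. Jacobs. Linear fitting with missing data for structure-from-motion. *Computer Vision and Image Understanding*, 82(1), 2001.

[12] D. L. Pimentel-Alarcón, N. Boston, and R. D. Nowak. Deterministic conditions for subspace identifiability from incomplete sampling. In *ISIT*, 2015.

[13] S. Steinerberger. Randomized Kaczmarz converges along small singular vectors. *SIAM J. Matrix Anal. Appl.*, 42(2), 2021.

[14] J. A. Tropp, A. Yurtsever, M. Udell, and V. Cevher. Practical sketching algorithms for low-rank matrix approximation. *SIAM J. Matrix Anal. Appl.*, 38(4), 2017.

[15] C. Wang, Y. C. Eldar, and Y. M. Lu. Subspace estimation from incomplete observations: a high-dimensional analysis. *IEEE J. Sel. Topics Signal Process.*, 12(6), 2018.

[16] D. Zhang and L. Balzano. Convergence of a Grassmannian gradient descent algorithm for subspace estimation from undersampled data. arXiv:1610.00199, 2016.
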